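# The Price of Honest Ratings in Product Adoption Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the LT-C model of Bhagat, Goyal and Lakshmanan, the seeds of a viral marketing campaign are chosen using opinions that the users themselves supply. A user who wants to be a seed may therefore lie. We study how much of the model's $(1-1/e)$ guarantee survives if the seeding rule must be *impartial*, meaning that no user's reported opinion affects her own chance of being chosen. The network and the adoption probabilities are public, and rules may not use payments to reward honesty.

Suppose first that seeds broadcast their own ratings, as in the original model, and that every activated user adopts. With $n$ users and $k$ seeds, the best impartial ratio is then $\Theta(\sqrt{k/n})$. Our main results concern *sponsored* seeds, who broadcast the top rating. We construct acyclic networks on which no impartial rule exceeds $1/2+o(1)$ as $k$ grows, whatever its running time. This is tight for acyclic networks, where we achieve $1/2-1/\sqrt k$ in polynomial time. For arbitrary networks and every $k$, we prove that an impartial rule with an absolute constant ratio exists. That constant is very small, and we do not claim that the rule is efficient.

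**General Terms:** Algorithms, Economics, Theory.
**Keywords:** Product adoption, Ratings, Impartial selection, Lower bounds.

## 1. INTRODUCTION

A viral marketing campaign gives a product to a few users and relies on word of mouth to sell it to many more. Bhagat et al. [4] observed that the outcome depends on what people think of the product as well as on who listens to whom. Their LT-C model scales each user's influence by her opinion, which is learned from her ratings and from clicks such as "want to see it" and "not interested". They showed that the greedy algorithm finds a seed set whose expected adoption is at least $1-1/e-\epsilon$ times the optimum.

This guarantee takes the recorded opinions at face value. However, being a seed is a reward, and a false rating costs nothing. In the following examples there is one seed, all edges have weight 1, and every activated user adopts.

**Example 1.** Ann and Ben each have 100 followers of their own. Ann gives a camera four stars and Ben gives it three, so Ann is chosen. If Ben reports five stars, he is chosen instead. □

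A natural response is to *sponsor* the seeds: whoever accepts the product agrees to endorse it. A seed's own opinion then has no bearing on her value, but she can still gain by lying.

**Example 2.** Ben follows Ann, and 100 users follow Ben. Ben likes the camera, so sponsoring Ann yields 102 adoptions and sponsoring Ben yields 101. If Ben reports the lowest rating, Ann's predicted spread drops to 2 and Ben is chosen. □

Can the algorithm of [4] be improved so that it resists such manipulation and keeps its guarantee? We show that it cannot, and we measure the loss.

- With the seeds of the original model, and with every activated user adopting, the best impartial ratio is $\Theta(\sqrt{k/n})$. A rule that never reads the ratings already attains this order (Theorems 1 and 3).
- With sponsored seeds and large $k$, no impartial rule beats $1/2+\epsilon$, even on acyclic networks. Any rule that comes close to $1-1/e$ lets some user raise her chance of selection by more than $0.13$ by disparaging the product (Theorem 2).
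- With sponsored seeds on acyclic networks, a polynomial-time impartial rule achieves $1/2-1/\sqrt k$. The threshold for these networks is thus exactly $1/2$ as $k\to\infty$ (Theorem 4).
- With sponsored seeds, an impartial rule with a constant ratio exists for every network and every $k$ (Theorem 5). The main tool is a maximal inequality for linear threshold diffusion (Lemma 4).

Section 2 discusses earlier work. Section 3 gives the lower bounds and the rules that match them, Section 4 treats networks with cycles, and Section 5 concludes.

## 2. BACKGROUND AND RELATED WORK

**Background.** Kempe et al. [11] studied influence maximization under the Linear Threshold (LT) model. They proved that the model is equivalent to a *live-edge* process, in which each user $v$ picks at most one in-neighbor, choosing $u$ with probability $w_{u,v}$. A user becomes active if following the picks from her leads to a seed. The problem is APX-hard even on acyclic networks [12], and LT-C inherits this. Our lower bounds need no complexity assumption, and they lie below what the greedy algorithm achieves on honest data.

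For a set function $\sigma$ and $p\in[0,1]^V$, let $F(p)$ be the expected value of $\sigma$ on a set that contains each $v$ independently with probability $p_v$. Write $p(U)=\sum_{v\in U}p_v$ and $|p|=p(V)$. We use two standard facts about nonnegative monotone submodular $\sigma$ [5, 6]. First, $F$ is monotone and $F(\kappa p)\ge\kappa F(p)$ for $\kappa\in[0,1]$. Second, if $|p|\le k$, then $p$ can be *rounded* to a random set $S$ with $|S|\le k$, $\Pr[v\in S]=p_v$ and $\mathbb E\,\sigma(S)\ge F(p)$.

**Related Work.** Impartial selection originates with Alon et al. [1] and Holzman and Moulin [10], for whom a candidate's value is her number of nominations. Mohite and Narahari [13] study incentives to report influence probabilities truthfully.

The closest work is that of Babichenko et al. [2]. They select a single user, measure influence by the same random paths as the LT model, and let users misreport whom they follow. They obtain constant ratios on trees, balanced forests, and balanced monotone acyclic graphs, and they test an extension to general graphs by simulation. Zhang et al. [15] and Zhao et al. [16] measure influence by the number of descendants in an acyclic graph. The latter achieve $1/(1+\ln 2)$ for one winner. For two winners whose values are added, they place the optimal ratio between about $0.54$ and $23/27$. They name larger budgets and overlapping influence as future directions. We treat both, but our users misreport opinions instead of links, so neither set of results contains the other.

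Several of our tools are borrowed. The threshold scan in Theorem 4 is known from streaming and assortment optimization [3, 7, 14], and its randomly shifted grid is a consensus estimate [9]. The network in Theorem 2 is similar in spirit to the graded instances behind the $1/2$ barrier for streaming [8]. Dividing a user's weight by a total that she cannot affect appears in [2]. Lemmas 3 and 4 are analogues of the maximal inequalities of Doob and of Hardy and Littlewood, and Lemma 6 uses the idea of Borel's growth lemma.

## 3. PROPOSED FRAMEWORK

Let $G=(V,E)$ be a directed graph on $n$ users, with weights $w_{u,v}\ge0$ satisfying $\sum_u w_{u,v}\le1$. The budget is an integer $1\le k\le n$. Ratings are scaled to $[0,1]$.

### 3.1 LT-C Model with Reported Opinions

In LT-C, an activated user $v$ adopts with probability $\lambda_v$ and then broadcasts her rating $r_v$. Otherwise she tattles, broadcasting 1 with probability $\mu_v$ and 0 with probability $1-\mu_v$. A user is activated when the weighted sum of her active in-neighbors' broadcasts reaches a uniformly random threshold. The mean broadcast of $v$ is
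$$\rho_v=\lambda_vr_v+(1-\lambda_v)\mu_v .$$

We take $G$, $w$, $\lambda$ and $k$ to be public, with $\lambda\ne0$, and we let $v$ report $r_v$ and $\mu_v$. Only $\rho_v$ will matter, so a report is a number in $[0,1]$ and a *profile* is a vector $\rho$. The profiles $\rho^{+v}$ and $\rho^{-v}$ are obtained by replacing $\rho_v$ with 1 and 0.

*Ordinary* seeds behave like all other active users, as in [4]. *Sponsored* seeds adopt with the same probability but always broadcast 1. The expected number of adopters is written $\sigma^\circ(S)$ for ordinary seeds and $\sigma(S)$ for sponsored seeds. The optima over $|S|\le k$ are $\mathrm{OPT}^\circ$ and $\mathrm{OPT}$.

**Problem 1 (Impartial Adoption Maximization).** *A rule maps each profile to a random set $S$ of at most $k$ seeds. It is impartial if, for every $v$, $\Pr[v\in S]$ does not depend on $\rho_v$. It has ratio $\alpha$ if its expected spread is at least $\alpha$ times the optimum at every profile. Find an impartial rule with the largest ratio.*

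For users who care only about being chosen, impartiality says exactly that lying never helps.

We describe the spread by walks that run against the direction of influence. Choose a start $v_0$, giving each user $v$ mass $\lambda_v$. Independently, every user $u$ makes her live-edge pick and draws $\xi_u$ uniformly from $[0,1]$. Let $m$ be the resulting measure. It does not depend on $\rho$.

The *route* follows the picks from $v_0$ until there is no pick or the next user would be a repeat. User $u$ *relays* if $\xi_u\le\rho_u$. The *walk* $P$ is the route up to and including the first user after $v_0$ who does not relay. Let $P^\circ$ be $P$ without that user. If there is no such user, both are the whole route.

**Lemma 1.** *$\sigma(S)=m(P\text{ meets }S)$ and $\sigma^\circ(S)=m(P^\circ\text{ meets }S)$.*

PROOF. Draw all broadcasts in advance. This gives an LT model in which $w_{u,v}$ is multiplied by the broadcast of $u$. By the live-edge equivalence, the probability that $v_0$ is activated is a sum over simple paths $v_0,\dots,v_t$ whose only seed is $v_t$. Each term is $\prod_{i\geq 1} w_{v_i,v_{i-1}}$ times the broadcasts of $v_1,\dots,v_t$. These broadcasts are independent of each other and of whether $v_0$ adopts. Averaging replaces each by its mean, which is 1 for a sponsored seed. □

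Both spreads are therefore coverage functions. We call $s_u=\sigma(\{u\})$ the *score* of $u$. Raising a report can only lengthen walks. The report of $u$ affects only walks that contain $u$, and it affects neither the event $u\in P$ nor $s_u$.

### 3.2 Limits of Impartial Seeding

We begin with ordinary seeds, where Example 1 extends directly.

**Theorem 1.** *Let $d\ge 1$ be an integer and $n\ge kd(d+1)$. For ordinary seeds, there is a network on $n$ users with $\lambda\equiv1$ on which every impartial rule has ratio at most $4/d$.*

PROOF. Take $kd$ stars, each with a center who influences $d$ leaves with weight 1, and leave the other users isolated. Let each center independently report 1 with probability $1/d$ and 0 otherwise. An impartial rule seeds at most $k/d$ centers reporting 1 in expectation, so its expected spread is at most $2k$. Now split the centers into $k$ groups of $d$. Each group contains a center reporting 1 with probability at least $1-1/e$. Hence $\mathbb E\,\mathrm{OPT}^\circ\ge(1-1/e)kd$. □

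For sponsored seeds, we build a network in which the best campaign wins over the product's critics, and a campaign that avoids them achieves only half as much. The bound also covers rules that are only approximately impartial.

**Theorem 2.** *For every $\epsilon>0$ and all sufficiently large $k$, there is an acyclic network with $\lambda\equiv1$ on which the following holds for sponsored seeds and every $\gamma\geq 0$. If no user can raise her selection probability by more than $\gamma$ by changing her report from 1 to 0, then the rule has ratio at most $1/2+\gamma+\epsilon$. In particular, every impartial rule has ratio at most $1/2+\epsilon$.*

PROOF. Fix $L\ge1$ with $3e^{-L}<\epsilon$ and put $\beta=e^{-3L}$. All $o(1)$ terms refer to $k\to\infty$.

*The network.* There are $k^2$ customers and reviewers $1,\dots,N$. Reviewer $i$ has position $t_i$ and length $a_i$, where
$$t_1=0,\qquad a_i=\frac{e^{2t_i}}{2k},\qquad t_{i+1}=t_i+\beta a_i,$$
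and $N$ is the last index with $t_N<L$. Give every customer the index 0. Reviewer $j$ influences each user of index $i<j$ with weight
$$(1-e^{-a_j})\prod_{i<l<j}e^{-a_l}.$$
The incoming weights sum to at most 1. A customer's route visits the reviewers in increasing order, and it includes each $j$ independently with probability $1-e^{-a_j}$.

Let $h(S)$ be the probability that a customer's walk meets a reviewer in $S$. Then $\sigma(S)/k^2=h(S)+O((N+k)/k^2)$. Since $e^{-2t_i}-e^{-2t_{i+1}}=(1-o(1))\beta/k$, we have $\beta N/k\to1-e^{-L}$. The error term is thus $o(1)$, and we may work with $h$ and ignore seeded customers.

*The profile.* Each reviewer is independently a *critic*, reporting 0, with probability $\beta$. All other users report 1. Let $Z$ be the set of critics. For a set $A$ of reviewers, write $A(t)=\sum_{i\in A,\,t_i\le t}a_i$. For $t\le L$, the sum $Z(t)$ has mean $t+o(1)$ and variance $o(1)$. By Kolmogorov's inequality,
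$$\Delta=\sup_{0\le t\le L}|Z(t)-t|$$
tends to 0 in probability. Also $|Z|\le k$ with probability $1-o(1)$. Since $h(Z)=1-e^{-Z(L)}$, the expected optimum of $h$ is at least $1-e^{-L}-o(1)$.

*Seed sets without critics.* Fix $Z$, and let $A$ be any set of at most $k$ reviewers disjoint from $Z$. Let $X$ be the position of the first critic on the route, with $X=\infty$ if there is none. Visits to $A$ are independent of $X$, so $h(A)=\mathbb E[1-e^{-A(X)}]$. For every $t\ge0$,
$$\Pr[X>t]=e^{-Z(t)}\le e^{-t}+e^{-L}+\Delta .$$
The function $1-e^{-A(t)}$ is nondecreasing with values in $[0,1]$. Comparing $X$ with an exponential variable therefore gives
$$h(A)\le1-\int_0^\infty e^{-A(t)}e^{-t}\,dt+e^{-L}+\Delta .$$
The lengths were chosen so that
$$\int_0^\infty A(t)e^{-2t}dt=\sum_{i\in A}\frac{a_ie^{-2t_i}}2=\frac{|A|}{4k}\le\frac14 .$$
By convexity, $e^{-A(t)}\ge e^{-t}(1+t-A(t))$. Thus $\int_0^\infty e^{-A(t)}e^{-t}dt\ge\frac12+\frac14-\frac14$, and
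$$h(A)\le\tfrac12+e^{-L}+\Delta. \tag{1}$$

*Seeded critics.* Let $S$ be the output of the rule and put $h_i=h(\{i\})\le a_i$. Given the other reports, let $\pi_i^0$ and $\pi_i^1$ be the probabilities that $i$ is chosen when she reports 0 and 1. None of $h_i,\pi_i^0,\pi_i^1$ depends on her report. Using $\pi_i^0\le\gamma+\pi_i^1$,
$$\mathbb E\sum_{i\in S\cap Z}h_i=\beta\sum_i\mathbb E[h_i\pi_i^0]\le\gamma\,\mathbb E\sum_{i\in Z}h_i+\frac{\beta e^{2L}}{2k}\sum_i\mathbb E\,\pi_i^1 .$$
A customer's walk contains at most one critic, so $\sum_{i\in Z}h_i\le1$. Moreover $(1-\beta)\sum_i\mathbb E\,\pi_i^1=\mathbb E|S\setminus Z|\le k$. The right side is therefore at most $\gamma+e^{-L}$.

Applying (1) to $S\setminus Z$ gives $\mathbb E\,h(S)\le\frac12+\gamma+2e^{-L}+o(1)$. Comparing with the expected optimum, the ratio is at most $\frac12+\gamma+3e^{-L}+o(1)$. □

### 3.3 Choosing Seeds Impartially

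A *policy* halts a walk at its current user with a probability that may depend on the users visited so far. The start of a walk counts as an arrival. A policy is *$\tau$-capped* if, at every user, the mass that arrives and is not halted there is at most $\tau$. For $\tau>0$, let $g_u$ be the largest mass arriving at $u$ under any $\tau$-capped policy. Different users may have different maximizing policies. Define
$$x_u=1-\tau/g_u\ \text{ if }g_u>\tau,\qquad x_u=0\ \text{ otherwise.}$$

**Lemma 2.** *On every network:*

*(a) $x_u$ does not depend on $\rho_u$, and $x_u>0$ implies $s_u>\tau$.*

*(b) $\tau\,x(U)\le\sigma(U)$ for every $U\subseteq V$.*

*(c) The policy that halts at each $u$ with probability $x_u$ is $\tau$-capped.*

*(d) Changing $\rho_v$ changes $\tau x_u$ by at most the mass of the walks that contain both $u$ and $v$ under $\rho^{+v}$.*

PROOF. (a) A walk visits $u$ at most once. In defining $g_u$ we may therefore restrict to policies that halt everything at $u$, and under these $\rho_u$ plays no role. Clearly $g_u\le s_u$.

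(b) We may assume that $g_u>\tau$ on $U$. Let $a_u$ be the mass of walks whose first member of $U$ is $u$. For $z\in U$, let $h(z,u)$ be the probability that a walk started at $z$ has $u$ as its next member of $U$. For a walk that reaches $z$ from elsewhere, this probability can only be smaller, whatever its history. Splitting the arrivals at $u$ by the preceding member of $U$ gives
$$g_u\le a_u+\tau\sum_{z\in U}h(z,u).$$
Since $\sum_uh(z,u)\le1$, summing over $U$ yields $\sum_{u\in U}(g_u-\tau)\le\sigma(U)$. Finally, $\tau x_u\le g_u-\tau$.

(c) Let $\Pi_t$ be the stated policy, modified to halt every walk at its $t$-th user. Then $\Pi_1$ is capped. If $\Pi_t$ is capped, the mass reaching $u$ within the first $t$ positions is at most $g_u$. So the mass not halted at $u$ under $\Pi_{t+1}$ is at most $(1-x_u)g_u\le\tau$. The claim follows by induction.

(d) Take a maximizing policy for $u$ under one report of $v$, and make it halt everything at $v$. It is now capped under every report of $v$, and it has lost only arrivals that passed through $v$. This bounds the change in $g_u$, and $\tau x_u$ is a 1-Lipschitz function of $g_u$. □

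By (c), if $S$ is sampled independently from $x$, then the walks that contain a given user and miss $S$ have expected mass at most $\tau$. Summing over an optimal seed set gives
$$F(x)\ge\mathrm{OPT}-k\tau. \tag{2}$$

**Theorem 3.** *For ordinary seeds and $\lambda\equiv1$, every network has a rule that ignores all reports and has ratio $\frac12\sqrt{k/n}$.*

PROOF. Compute $x$ at the all-ones profile with $\tau=\sqrt{n/k}$. Under any profile, $P^\circ$ is a prefix of the route. The argument for (2) therefore shows that sampling from $x$ gives expected spread at least $\mathrm{OPT}^\circ-k\tau$. By Lemma 2(b), $|x/\tau|\le n/\tau^2=k$. Rounding $x/\tau$ gives at least $\mathrm{OPT}^\circ/\tau-k$, while any fixed set of $k$ seeds gives at least $k$. Choose between the two with a fair coin. □

**Theorem 4.** *For sponsored seeds on acyclic networks, there is a polynomial-time impartial rule with ratio $1/2-1/\sqrt k$.*

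PROOF. Let $\Gamma(\rho)$ be the minimum of (halted mass) $+\,k\tau$ over all $\tau\ge0$ and all $\tau$-capped policies. A walk that meets a seed set is either halted or arrives at a seed without being halted there. Hence $\mathrm{OPT}\le\Gamma$.

The value $\Gamma$ is nondecreasing in $\rho$. Making an optimal policy halt everything at $v$ costs at most $\tau\le\Gamma/k$ and makes $\rho_v$ irrelevant. Thus
$$\Gamma(\rho^{+v})\le(1+1/k)\,\Gamma(\rho^{-v}). \tag{3}$$
Routes in an acyclic network never repeat a user, so $\Gamma$ is the value of a linear program. Let $b_v\in[0,\lambda_v]$ and $c_v\in[0,I_v]$ be the starting and incoming mass not halted at $v$, where $I_v=\sum_uw_{v,u}(b_u+\rho_uc_u)$. The program minimizes $\sum_v(\lambda_v+I_v-b_v-c_v)+k\tau$ subject to $b_v+c_v\le\tau$.

*The scan.* Order the users so that all walks move forward. Given $\tau$, scan them in this order, adding $v$ to $S$ if $|S|<k$ and $\sigma(S\cup\{v\})-\sigma(S)\ge\tau$. This gain is the mass reaching $v$ without meeting $S$, so the decision about $v$ uses only the reports of earlier users. If the scan ends with $k$ seeds, then $\sigma(S)\ge k\tau$. Otherwise, halting at $S$ is a $\tau$-capped policy and $\sigma(S)\ge\Gamma-k\tau$. So $\sigma(S)\ge k\tau$ whenever $\tau\le\Gamma/(2k)$.

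*The threshold.* Let $\ell=2/\sqrt k$ and draw $\zeta$ uniformly from $[0,1)$. Let $\tau(\rho)$ be the largest number of the form $e^{\ell(j+\zeta)}$, $j\in\mathbb Z$, that is at most $\Gamma(\rho)/(2k)$. Call $v$ *settled* if $\tau(\rho^{-v})=\tau(\rho^{+v})$. Run the scan with $\tau(\rho)$ and output the settled members of $S$. A user cannot affect whether she is settled, and a settled user cannot affect the threshold. The rule is therefore impartial.

The variable $t=\ln(\Gamma/(2k\tau))$ is uniform on $[0,\ell)$. By (3), all users are settled when $1/k<t<\ell-1/k$, and the spread is then at least $\Gamma e^{-t}/2$. By Jensen's inequality, the expected spread is at least
$$\frac\Gamma2\Big(1-\frac1{\sqrt k}\Big)e^{-1/\sqrt k}\ge\Big(\frac12-\frac1{\sqrt k}\Big)\mathrm{OPT}.\qquad\square$$

## 4. NETWORKS WITH CYCLES

When the network has cycles, there is no order in which to scan the users. Nevertheless, the bound of Theorem 2 can be strengthened by at most a constant factor.

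**Theorem 5.** *There is an absolute constant $c>0$ such that, for sponsored seeds, every network and every budget admit an impartial rule with ratio $c$.*

In this section, $\lesssim$ and $\asymp$ hide absolute constants only.

### 4.1 A Maximal Inequality

For $S\subseteq V$, let $\psi_S(u)$ be the sum, over simple paths $u=z_0,\dots,z_t$ whose only member of $S$ is $z_t$, of
$$\prod_{i<t}\rho_{z_i}w_{z_{i+1},z_i}.$$
This is the probability that a walk arriving at $u$ would go on to meet $S$ if its earlier users were forgotten. It equals 1 on $S$. A real walk may do much worse, because it ends when it runs into its own past. The next lemma limits this effect on average.

**Lemma 3.** *$\int\max_{u\in P}\psi_S(u)^2\,dm\le4\,\sigma(S)$.*

PROOF. Put $M=\max_{u\in P}\psi_S(u)$. Say that the walk *collides at $z$* if it ends because its last user relays and picks $z\in P$. Let $Y=\psi_S(z)$ in this case and $Y=0$ otherwise. Then $Y\le M$.

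Fix $\alpha\in(0,1)$, and condition on the history up to the first user $u$ with $\psi_S(u)>\alpha$. The paths counted by $\psi_S(u)$ that avoid the earlier users are continuations of the walk that meet $S$. Split every other path at its first earlier user $z$. The first parts have total weight at most the conditional probability of a collision at $z$. For each first part, the second parts have total weight at most $\psi_S(z)\le\alpha$. Therefore
$$\alpha\le\Pr[P\text{ meets }S\mid\text{history}]+\mathbb E\big[Y\,\mathbf 1[Y\le\alpha]\mid\text{history}\big].$$
This also holds when $u$ is the start, who need not relay. Summing over histories gives
$$\sigma(S)\ge\int\big(\alpha\,\mathbf 1[\alpha<M]-Y\,\mathbf 1[Y\le\alpha<M]\big)\,dm .$$
Now integrate over $\alpha\in(0,1)$. The integrand becomes $M^2/2-Y(M-Y)\ge M^2/4$. □

We deduce that a small family of walks cannot make up a large share of the traffic at every member of a set with large spread.

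**Lemma 4.** *Let $f$ assign a value in $[0,1]$ to each walk, and let $0<\delta\le1$. If every $u\in U$ satisfies $\int_{u\in P}f\,dm\ge\delta s_u$, then $\sigma(U)\le258\,\delta^{-3}\int f\,dm$.*

PROOF. Users with score 0 may be discarded. Let $U_0$ consist of those $u\in U$ for which the walks starting at $u$ contribute at least $\delta s_u/2$ to the integral. Then $\sigma(U_0)\le\sum_{u\in U_0}s_u\le(2/\delta)\int f\,dm$.

Let $U_1=U\setminus U_0$ and $A=\sigma(U_1)$. Let $a_u\le s_u$ be the mass of walks whose first member of $U_1$ is $u$, so that $\sum_ua_u=A$. Put $\varepsilon=\delta^2/64$, and include each $u\in U_1$ in $S$ independently with probability $\varepsilon a_u/s_u$. Then $\mathbb E\,\sigma(S)\le\varepsilon A$. Lemma 3 gives $\sum_ua_u\psi_S(u)^2\le4\sigma(S)$, so by Cauchy–Schwarz,
$$\mathbb E\sum_ua_u\psi_S(u)\le2\sqrt\varepsilon\,A=\delta A/4 .$$
Let $q_u=\psi_{S\setminus\{u\}}(u)$. It is at most $\psi_S(u)$ and is independent of the event $u\in S$. Among the walks that reach $u$ after their start, a mass of at most $s_uq_u$ meets $S$ later. Assigning each walk to its last member of $S$, we obtain
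$$\int f\,dm\ge\mathbb E\sum_{u\in S}s_u\Big(\frac\delta2-q_u\Big)=\varepsilon\sum_ua_u\Big(\frac\delta2-\mathbb E\,q_u\Big)\ge\frac{\delta^3A}{256}.$$
Adding the bounds for $U_0$ and $U_1$ completes the proof. □

**Lemma 5.** *Let $z\ge0$ be supported on users of score above $\tau$, with $\tau z(U)\le\sigma(U)$ for all $U$. Then $F(\min(1,z))\gtrsim\tau|z|$.*

PROOF. Sample $S$ independently from $\min(1,z)$. Let $U_S\supseteq S$ be the set of users at least half of whose score comes from walks meeting $S$. By Lemma 4, $\tau z(U_S)\le\sigma(U_S)\lesssim\sigma(S)$. A user in the support of $z$ but outside $U_S$ has $z_u<1$ and marginal gain at least $\tau/2$. Since $\sigma(S)\ge\sum_{u\in S}[\sigma(S)-\sigma(S\setminus\{u\})]$, independence gives
$$\mathbb E\,\sigma(S)\ge\frac\tau2\,\mathbb E\,z(V\setminus U_S)\ge\frac{\tau|z|}2-O(\mathbb E\,\sigma(S)).\qquad\square$$

### 4.2 The Rule

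Fix a guess $T>0$ for the optimum. Draw $\zeta$ uniformly from $[0,1]$ and put $\tau=e^{-\zeta}T/(2k)$. Define
$$H(t)=\{u:s_u>t\},\quad N_t=|P\cap H(t)|,\quad R(t)=1+\frac{\sigma(H(t))}T,\quad\theta=R(\tau)^{-1/4}.$$

The vector $x$ is impartial and has good spread by (2), but it may exceed the budget. Each $x_v$ must then be divided by a total that $v$ cannot affect. The difficulty is that one report can change many coordinates of $x$ along long walks. We add a second vector that gives such walks weight in any case:
$$y_v=\frac{\mathbf 1[s_v>\tau]}\tau\int_{v\in P}\min\Big(\theta,\frac1{N_\tau}\Big)\,dm,\qquad\text{evaluated at }\rho^{+v}.$$
This does not depend on $\rho_v$. Both $\theta$ and $1/N_\tau$ are nonincreasing in the profile, so $y_v$ is at most the same expression evaluated at $\rho$. Hence
$$\tau y(U)\le\sigma(U)\ \text{ for all }U,\qquad\tau|y|\le\int\min(1,\theta N_\tau)\,dm. \tag{4}$$
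Let $B=|x|+|y|$, and let $B_v$ be the supremum of $B$ over all reports of $v$. Set
$$p^T_v=\min\Big(1,\ \frac{k(x_v+y_v)}{k+B_v}\Big).$$
Then $p_v^T$ does not depend on $\rho_v$, and $|p^T|\le k$ because $B_v\ge B$.

**Lemma 6.** *If $\mathrm{OPT}\le2T$, then with probability at least $1/2$ over $\zeta$, we have $B_v\lesssim B+k$ for all $v$.*

PROOF. For $K=1,2,4,\dots$, let $J_K$ be the interval $\{t>0:K\le R(t)<2K\}$. Associate with $K$ the parameters
$$\eta=10^{-4}K^{-1/44},\qquad\delta=\eta^{11}\asymp K^{-1/4},\qquad D=\eta^3KT,$$
and let $\ell_0$ be the least power of two that is at least $\eta^{-8}$. Note that $\delta^{-3}T\asymp K^{3/4}T\lesssim D$.

*Step 1: most thresholds are good.* Call $\tau\in J_K$ *interior* if $\tau e^{\pm\eta}\in J_K$. This excludes values of $\ln\tau$ of measure at most $2\eta$. Call a walk *irregular at $\tau$* if, for some power of two $\ell\ge\ell_0$,
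$$N_\tau<\ell\le N_{\tau\exp(-1/\sqrt\ell)} .$$
A fixed walk is irregular for values of $\ln\tau$ of measure at most $\sum_\ell\ell^{-1/2}\le4\eta^4$. A walk that is irregular at an interior $\tau$ meets $H(t)$ for some $t\in J_K$. These sets are nested, so all such walks together have mass at most $2KT$.

Call $\tau$ *good* if it is interior and the walks irregular at $\tau$ have mass at most $D$. By Markov's inequality, the second condition excludes a further measure of at most $8\eta$. Since $\sum_K10\eta<1/2$, the threshold is good with probability at least $1/2$. Fix a good $\tau\in J_K$, and put
$$\bar N=N_{(1-\delta)\tau},\qquad Q=\int\min(1,\delta\bar N)\,dm .$$

*Step 2: $D\lesssim\tau(|x|+k)$.* Let $f=1-\prod_{u\in P}(1-x_u)$. By Lemma 2(c), every $u\in H(\tau e^\eta)$ satisfies $\int_{u\in P}f\,dm\ge s_u-\tau\ge\eta s_u/2$. Lemma 4 gives
$$(K-1)T\le\sigma(H(\tau e^\eta))\lesssim\eta^{-3}F(x).$$
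By subadditivity, $F(x)\le(1+|x|/k)\mathrm{OPT}$. The claim follows because $T\asymp k\tau$.

*Step 3: $\tau B_v\le\tau|x|+O(D+Q)$.* Let primes refer to a profile that differs from $\rho$ only at $v$, and let plus signs refer to $\rho^{+v}$. Let $d_u$ be the mass of walks containing both $u$ and $v$ under $\rho^{+v}$, and put
$$U=\{u:d_u\ge\delta s_u^+\}.$$
This set contains $v$. Apply Lemma 4 at $\rho^{+v}$ with $f=\mathbf 1[v\in P]$. Since $s_v\le2T$, we get $\sigma^+(U)\lesssim K^{3/4}T\lesssim D$.

A walk that avoids $U$ under $\rho^{+v}$ is the same under all reports of $v$. For $u\notin U$, both $s_u$ and $s'_u$ lie in $[(1-\delta)s_u^+,s_u^+]$. Hence
$$H(\tau/(1-\delta))\setminus U\ \subseteq\ H'(\tau)\setminus U\ \subseteq\ H((1-\delta)\tau).$$
As $\tau$ is interior, $K-O(K^{3/4})\le R'(\tau)\le2K+O(K^{3/4})$. Together with $R'(\tau)\ge1$, this gives $R'(\tau)\asymp K$, and so
$$\theta'\asymp\delta. \tag{5}$$
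Now (4) yields $\tau|y'|\lesssim\sigma^+(U)+Q\lesssim D+Q$.

To bound $|x'|$, let $U_1$ be the set of users at least half of whose score under $\rho$ comes from walks with $\bar N>1/\delta$. These walks have mass at most $Q$, so Lemma 4 gives $\sigma(U_1)\lesssim Q$. By Lemma 2(b),
$$\tau x'(U\cup U_1)\le\sigma^+(U)+\sigma(U_1)\lesssim D+Q .$$
Any other user $u$ with $x'_u>0$ lies in $H((1-\delta)\tau)$. For her, Lemma 2(d) gives
$$\tau(x'_u-x_u)\le d_u\le2\delta s_u\le4\delta\,m(u\in P,\ \bar N\le1/\delta).$$
These bounds sum to at most $4Q$, which proves the claim.

*Step 4: $Q\lesssim D+\tau|y|$.* The walks that contribute to $Q$ have mass at most $2KT$. The irregular ones contribute at most $D$. A regular walk with $N_\tau<\ell_0$ has $\bar N<\ell_0$, because $\ell_0^{-1/2}\ge2\delta$. Such walks contribute at most $2KT\delta\ell_0\le4D$.

Consider a regular walk with $N=N_\tau\ge\ell_0$, and put $b=(2N)^{-1/2}$. Regularity for the power of two in $(N,2N]$ gives
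$$N_{\tau e^{-b}}<2N. \tag{6}$$
If $N\le1/\delta$, then $b\ge2\delta$ and so $\bar N<2N$. Thus, whether or not $N\le1/\delta$, we have $\min(1,\delta\bar N)\le2\min(1,\delta N)$.

Call a member of $P\cap H(\tau)$ *inner* if she is neither the first nor the last user of $P$. All inner users have relayed. The walks on which the product of the inner users' reports is at most $\eta^3$ have mass at most $\eta^3\sigma(H(\tau))\le2D$. To see this, condition on the route and on the walk reaching $H(\tau)$. List the route's members of $H(\tau)$ other than its start, and take the shortest initial segment whose reports have product at most $\eta^3$. All of its users must relay, which has probability at most $\eta^3$.

On each remaining walk, at most $3\ln(1/\eta)/b\le N/4$ inner users have a report below $e^{-b}$. So at least $N/2$ inner users $u$ have $\rho_u\ge e^{-b}$. For such $u$, passing to $\rho^{+u}$ leaves the walk unchanged. It multiplies each score by at most $1/\rho_u\le e^b$, since $\rho_u$ occurs at most once in the weight of a path. By (6), the value of $N_\tau$ at $\rho^{+u}$ is below $2N$. By (5), the value of $\theta$ at $\rho^{+u}$ is $\gtrsim\delta$. Up to a constant factor, the walk therefore contributes at least
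$$\frac N2\min\Big(\delta,\frac1{2N}\Big)\asymp\min(1,\delta N)$$
per unit of mass to $\tau|y|$. This proves the claim.

Steps 2, 3 and 4 together give $B_v\lesssim|x|+|y|+k$. □

PROOF OF THEOREM 5. Use the same $\zeta$ for all guesses $T\in\{2^j:j\in\mathbb Z\}$, and round the vector
$$p_v=\frac13\sum_T\mathbf 1\big[T\le\mathrm{OPT}(\rho^{+v})<4T\big]\,p_v^T .$$
The value $p_v$ does not depend on $\rho_v$, so the rule is impartial. We have
$$\mathrm{OPT}\le\mathrm{OPT}(\rho^{+v})\le\mathrm{OPT}+s_v\le2\,\mathrm{OPT}.$$
Only the three guesses in $(\mathrm{OPT}/4,\,2\,\mathrm{OPT}]$ can therefore contribute, so $p\in[0,1]^V$ and $|p|\le k$. The guess with $T\le\mathrm{OPT}<2T$ contributes for every $v$, so $F(p)\ge F(p^T)/3$ for this $T$.

By Lemma 6, with probability at least $1/2$,
$$p^T\ge\min(1,\kappa(x+y)),\qquad\text{where }\kappa=\frac{c_0k}{B+k}$$
and $0<c_0\le1/2$ is an absolute constant. If $B\le k$, then (2) gives $F(p^T)\ge\frac{c_0}2F(x)\ge c_0T/4$. If $B>k$, then $z=\kappa(x+y)$ has $|z|\ge c_0k/2$. It satisfies the conditions of Lemma 5, by Lemma 2 and (4), so $F(p^T)\gtrsim\tau k\asymp T$. In both cases $F(p)\gtrsim\mathrm{OPT}$. □

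## 5. CONCLUSIONS AND FUTURE WORK

The $(1-1/e)$ guarantee for adoption maximization cannot be combined with resistance to false opinions. With ordinary seeds and no tattlers, an impartial rule does no better in the worst case, up to a constant factor, than one that ignores the ratings. Sponsoring the seeds reduces the loss from polynomial to constant on every network. On acyclic networks with large budgets, the best ratio tends to exactly one half.

Several questions remain open. We do not know the optimal constant for networks with cycles, and in particular whether it is also $1/2$. The constant that our proof gives is far too small to be of practical use. The rule behind it also uses exact spreads and optima, so an efficient version would be valuable. Finally, we assumed that users act alone and cannot alter their links or adoption probabilities. It would be interesting to know whether a constant ratio survives without these assumptions.
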